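# A Butterfly Relaxation with Straight Wings Beats Branch Enumeration for Convex Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A convex program with $q$ affine complementarity constraints splits into $2^q$ convex programs, and so does its butterfly relaxation. We prove that the relaxation is nevertheless exponentially easier when its wings are straight lines of fixed slope $\tau\in(0,1)$. A random walk driven by the Lagrange multipliers finds, with high probability and to any accuracy, a point of the relaxed set whose value is at most the global minimum of the original program. Up to a polynomial factor it solves $\beta^q$ convex programs, where $\beta=\min\{2e^{-\tau/6},e^{2(1-\tau)}\}<2$. The accuracy and the magnitude of the problem enter only through logarithms. In an oracle model for the objective function, the best possible value of $\ln\beta$ is of order $1-\tau$. In the same model, on problems of unrestricted scale, the base $2$ cannot be improved for the original program or for the classical relaxations with fixed parameters.

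## 1 Introduction

This paper concerns the Mathematical Program with Complementarity Constraints (MPCC)

$$\min_{x\in\mathbb R^n} f(x)\ \text{ s.t. }\ g(x)\le 0,\ h(x)=0,\ 0\le G(x)\perp H(x)\ge 0, \tag{1}$$

where $G$ and $H$ take values in $\mathbb R^q$. We call (1) *convex* if $f$ and the components of $g$ are convex on $\mathbb R^n$ and $h,G,H$ are affine. We call it *affine* if all five maps are affine. Linear bilevel programs, linear complementarity problems and mixed binary convex programs can be written as convex MPCCs. So can the linearized problem that decides whether a point of a smooth MPCC is Bouligand (B-) stationary [17].

Problem (1) has two difficulties. The usual constraint qualifications fail, and the feasible set is a union of $2^q$ branches, obtained by imposing either $G_i=0$ or $H_i=0$ for each $i$.

Relaxation methods were designed for the first difficulty. Under suitable qualifications, the schemes of Scholtes [18], Lin and Fukushima [14], and Steffensen and Ulbrich [21] have C-stationary limits. Those of Kadrani, Dussault and Benchakroun [9] and of Kanzow and Schwartz [10] have M-stationary limits, provided that the sub-problems are solved exactly; see [11, 13] for inexact solutions. Dussault, Haddou and Migot [5] introduced the butterfly relaxation. For non-negative $G$ and $H$ it reads

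$$H_i(x)\le t_2\,\theta(G_i(x)/t_1)\quad\text{or}\quad G_i(x)\le t_2\,\theta(H_i(x)/t_1), \tag{2}$$

where $\theta$ is concave, non-decreasing and bounded above, with $\theta(0)=0$. They showed that its sloping wings can remove non-optimal limit points. For affine data they obtained strongly stationary limits, under MPCC-LICQ and conditions on the parameters and multipliers.

These results are local and leave the second difficulty untouched. Global methods use branching or logical cuts [1, 7] and may have to examine every branch. Recent methods for B-stationarity solve an affine MPCC as a sub-problem [15] or sample branches uniformly [8]. The set (2) still has $2^q$ convex pieces, so it is not clear that relaxing helps.

We show that it does help, and that the slope of the wings controls the gain. The central case is the *straight butterfly*

$$G_i(x)\ge0,\quad H_i(x)\ge0,\quad \min\{G_i(x),H_i(x)\}\le\tau\max\{G_i(x),H_i(x)\}. \tag{3}$$

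In the plane of $(G_i,H_i)$, this is the tangent cone of (2) at the origin when $\tau=t_2\theta'(0)/t_1<1$. It asks each pair to be complementary up to a relative error $\tau$, however large or small the pair is.

The closest earlier work is outside the MPCC literature. Extending Schöning's walk for satisfiability [19], Brakensiek and Guruswami [3] considered a linear system with a solution in $\{0,1\}^q$. For $\alpha<1/2$, they find a solution in $([0,\alpha]\cup[1-\alpha,1])^q$ in time $(2-2\alpha)^q$, up to polynomial factors. This is the case $G_i+H_i\equiv1$ of (3), with $\alpha=\tau/(1+\tau)$, and in that case their base is smaller than ours. From these two papers we take the random start, the random moves driven by a violated inequality, and the use of a product potential.

In a general MPCC, the sizes $G_i(x^*)+H_i(x^*)$ at a solution are unknown and may differ by exponential factors. Guessing them would cost more than $2^q$. A reformulation with binary variables and a bound $M$ gives only $\min\{G_i,H_i\}\le\alpha M$. The bounds that can be read from the data may be exponentially large, and validating smaller ones is hard already for linear bilevel programs [12]. Our new ingredient is a walk that needs none of these sizes.

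The following example shows that accepting relaxed points does not by itself help the usual branching scheme.

*Example 1*

$$\min_{a,b\in\mathbb R^q}\ \sum_i|a_i-b_i|\ \text{ s.t. }\ \sum_i(a_i+b_i)=1,\ \ 0\le a\perp b\ge0.$$

Every point of the relaxation (3) has value at least $(1-\tau)/(1+\tau)>0$. A node at which some pair $i$ has not been branched on contains the point with $a_i=b_i=1/2$, so its bound is $0$. Branch and bound on the pairs therefore creates $2^q$ leaves under every branching rule, even if it accepts points of (3) as incumbents.

Throughout, we write

$$\beta(\tau):=\min\{2e^{-\tau/6},\,e^{2(1-\tau)}\}<2,\qquad 0<\tau<1. \tag{4}$$

For fixed $\tau$, the results are as follows.

1. For a solvable convex MPCC, $O(\beta(\tau)^q\,q\log(2qM/\epsilon))$ inexact convex sub-problems suffice to find, with constant probability, a point within $\epsilon$ of satisfying (3) whose value is at most the global minimum plus $\epsilon$. Here $M$ bounds $G$ and $H$ at a minimizer, and also the decrease in value obtained by dropping complementarity. No constraint qualification is needed. The result covers the curved wings (2), with $\tau$ a lower bound on their secant slopes at the minimizer.
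2. For affine MPCCs with rational data and rational $\tau$, we may take $\epsilon=0$, and no bound has to be supplied. This yields a relaxed test of B-stationarity for smooth MPCCs with the same base.
3. When the objective is given by an oracle that solves convex programs, the best base $b$ for (3) satisfies $(1-\tau)/10\le\ln b\le2(1-\tau)$ and $b<2$.
4. In that model, on problems of unrestricted scale, the best base is exactly $2$ for (1) itself and for the relaxations of [5, 10, 14, 18, 21] with fixed parameters.

The point computed solves a relaxed problem and need not be feasible for (1). By the fourth result, this cannot be avoided in the oracle model. No complexity hypothesis is used.

Section 2 fixes the notation. Section 3 defines the walk and the functions used to analyze it. Section 4 proves the upper bounds, and Section 5 compares the relaxations through lower bounds. Section 6 lists what remains open, and the appendix proves one technical estimate.

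## 2 Preliminaries

### 2.1 Convex Programming

Let $X\subseteq\mathbb R^n$ be non-empty, closed and convex. Let $f,F_1,\dots,F_q$ be convex and continuous on $X$, with $f$ bounded below on $X$. We treat the constraints $F(x)\le0$ through a penalty parameter $\rho>0$. Denote by $\mathbf 1$ the vector of ones, and set

$$\Lambda:=\{\eta\in\mathbb R^q_+ : \mathbf 1^T\eta\le\rho\},$$

$$P(x):=f(x)+\rho\max\{0,F_1(x),\dots,F_q(x)\},\qquad D(\eta):=\inf_{x\in X}\{f(x)+\eta^TF(x)\}.$$

**Definition 1** A pair $(x,\eta)\in X\times\Lambda$ is an *$\epsilon$-solution* of $\min_XP$ if $P(x)\le D(\eta)+\epsilon$.

We have $P(x)=\max_{\eta\in\Lambda}\{f(x)+\eta^TF(x)\}$, and $\Lambda$ is compact. The minimax theorem [16, Corollary 37.3.2] therefore gives $\inf_XP=\sup_\Lambda D$. Hence $\epsilon$-solutions exist for every $\epsilon>0$, even when $F(x)\le0$ has no solution in $X$.

We also use a standard fact [20, Chapters 10 and 13]. A rational linear program with finite value has primal and dual optimal solutions whose encoding lengths are bounded by a fixed polynomial in that of the data. Such solutions can be computed in polynomial time.

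### 2.2 Mathematical Programs with Complementarity Constraints

We write $\mathcal Z$ for the feasible set of (1), $f^*$ for its optimal value, and

$$X:=\{x: g(x)\le0,\ h(x)=0,\ G(x)\ge0,\ H(x)\ge0\}.$$

A *relaxation set* is a closed set $R\subseteq\mathbb R^2_+$ that contains both half-axes. The associated relaxed problem minimizes $f$ over the points $x\in X$ with $(G_i(x),H_i(x))\in R$ for all $i$.

**Definition 2** A point $x\in X$ is *$\epsilon$-superoptimal for $R$* if $f(x)\le f^*+\epsilon$ and every pair $(G_i(x),H_i(x))$ lies within distance $\epsilon$ of $R$.

The value of a $0$-superoptimal point lies between the global value of the relaxed problem and $f^*$. It is thus a lower bound for (1), at least as strong as the one obtained by solving the non-convex relaxation globally.

Now suppose that the data are continuously differentiable, not necessarily convex, and let $\bar x\in\mathcal Z$. Let $\mathcal I^{+0}$, $\mathcal I^{0+}$ and $\mathcal I^{00}$ be the sets of indices with $G_i(\bar x)>0$, with $H_i(\bar x)>0$, and with $G_i(\bar x)=H_i(\bar x)=0$, respectively. For $\tau\in[0,1)$, let $\mathcal L_\tau(\bar x)$ be the cone of directions $d$ satisfying

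$$\begin{aligned}&\nabla g_i^Td\le0\ \ (g_i(\bar x)=0),\qquad \nabla h_i^Td=0\ \ (\text{all } i),\\ &\nabla G_i^Td=0\ \ (i\in\mathcal I^{0+}),\qquad \nabla H_i^Td=0\ \ (i\in\mathcal I^{+0}),\\ &0\le\min\{\nabla G_i^Td,\nabla H_i^Td\}\le\tau\max\{\nabla G_i^Td,\nabla H_i^Td\}\ \ (i\in\mathcal I^{00}),\end{aligned}$$

with all gradients taken at $\bar x$.

**Definition 3** The point $\bar x$ is *B-stationary* if $\nabla f(\bar x)^Td\ge0$ for all $d\in\mathcal L_0(\bar x)$.

## 3 The Butterfly Walk

A *wing function* is a continuous concave function $\psi:\mathbb R_+\to\mathbb R_+$. Such a function is non-decreasing, and $\psi(s)/s$ is non-increasing. It defines the relaxation set

$$R_\psi:=\{(a,b)\in\mathbb R^2_+: b\le\psi(a)\ \text{ or }\ a\le\psi(b)\}.$$

*Example 2* The choice $\psi(s)=t_2\theta(s/t_1)$ gives the butterfly (2), and $\psi(s)=\tau s$ gives the straight butterfly (3). A positive constant gives the relaxation of Kanzow and Schwartz. The choice $\psi=0$ gives the MPCC itself.

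*Remark 1* Let $\psi_k\to0$ pointwise, let $\epsilon_k\to0$, and let $x^k$ be $\epsilon_k$-superoptimal for $R_{\psi_k}$. At $x^k$ we have $\min\{G_i,H_i\}\le\psi_k(\max\{G_i,H_i\}+\epsilon_k)+\epsilon_k$. Since each $\psi_k$ is non-decreasing, every accumulation point of $\{x^k\}$ is feasible, and hence a global minimizer of (1).

Let (1) be convex, with $X$ non-empty and $f$ bounded below on $X$. The functions

$$F_i^{+}(x):=H_i(x)-\psi(G_i(x)),\qquad F_i^{-}(x):=G_i(x)-\psi(H_i(x))$$

are convex on $X$. A sign vector $\sigma\in\{+,-\}^q$ selects one wing for each pair. We put $F^\sigma:=(F_i^{\sigma_i})_{i\le q}$ and consider the convex sub-problem

$$\min_{x\in X}\ P_\sigma(x):=f(x)+\rho\max\{0,F_1^{\sigma_1}(x),\dots,F_q^{\sigma_q}(x)\}. \tag{5}$$

We write $\sigma^{(j)}$ for $\sigma$ with its $j$th sign reversed.

> **Algorithm 1** (one run of the butterfly walk)
>
> **Data:** $\gamma,\rho,\epsilon>0$ and an integer $N\ge1$.
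>
> Set $u^0:=\mathbf 1$ and draw $\sigma^0$ uniformly from $\{+,-\}^q$. For $k=0,\dots,N-1$:
>
> 1. Compute an $(\epsilon/2)$-solution $(x^k,\eta^k)$ of (5) with $\sigma=\sigma^k$. If $\eta^k=0$, leave the loop.
> 2. Draw fresh independent variables $Z_1,\dots,Z_q>0$ with $\Pr(Z_i>z)=(1+z)^{-\gamma}$.
> 3. Let $\Delta_k:=\min\{u_i^kZ_i/\eta_i^k:\eta_i^k>0\}$, and let $j$ attain the minimum.
> 4. Set $u^{k+1}:=u^k+\Delta_k\eta^k$ and $\sigma^{k+1}:=(\sigma^k)^{(j)}$.
>
> **Return** a computed pair $(\sigma^k,x^k)$ with the least value $P_{\sigma^k}(x^k)$.

Each pair has a clock $u_i$ that advances at the speed of its multiplier. The pair changes wing at rate $\gamma$ per unit of $\ln u_i$. Multiplying a pair by a constant leaves (3) unchanged but rescales the multiplier of its wing constraint. A rule that reversed sign $i$ with probability proportional to $\eta_i$ would depend on this arbitrary scaling. Here only the ratios $\eta_i/u_i$ matter, so rescaling a multiplier amounts to changing the initial reading of its clock.

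Division by accumulated magnitudes is familiar from adaptive gradient methods [4]. A single sign that flips at rate $\gamma/u$ is the telegraph process associated with the Euler–Poisson–Darboux equation [6].

The analysis rests on three lemmas. The first says that a complementary point satisfies its own wing with a margin proportional to its violation of the other wing.

**Lemma 1** *Let $x^*\in\mathcal Z$ and $s_i:=\max\{G_i(x^*),H_i(x^*)\}$. Suppose that $\psi(s_i)\ge\tau s_i$ for all $i$. Put $\sigma_i^*:=+$ if $H_i(x^*)=0$, and $\sigma_i^*:=-$ otherwise. Then, for all $\sigma$ and $i$,*

$$F_i^{\sigma_i}(x^*)\le\ell_i(\sigma):=\begin{cases}-\tau s_i&\text{if }\sigma_i=\sigma_i^*,\\ s_i&\text{otherwise.}\end{cases} \tag{6}$$

***Proof*** The left-hand side equals $-\psi(s_i)$ in the first case and $s_i-\psi(0)$ in the second. □

For $\gamma>0$ and $w\ge0$, define

$$A_+(w):=\frac1{\Gamma(2\gamma)}\int_0^\infty e^{-y}y^{\gamma-1}(y+w)^{\gamma}\,dy,\qquad A_-(w):=\frac1{\Gamma(2\gamma)}\int_0^\infty e^{-y}y^{\gamma}(y+w)^{\gamma-1}\,dy.$$

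**Lemma 2** *The functions $A_\pm$ are continuous on $\mathbb R_+$. They satisfy $A_\pm(0)=1$, $0<A_-\le A_+$ and $A_++A_-\ge2$. For $w>0$,*

$$A_+'+\frac\gamma w(A_--A_+)=0,\qquad A_-'+\frac\gamma w(A_+-A_-)=A_-. \tag{7}$$

***Proof*** The values at $0$ and the inequalities $0<A_-\le A_+$ are read from the integrands. Continuity follows by dominated convergence. For $w>0$, put

$$C(w):=\frac1{\Gamma(2\gamma)}\int_0^\infty e^{-y}y^{\gamma-1}(y+w)^{\gamma-1}\,dy.$$

Then $A_+-A_-=wC$ and $A_+'=\gamma C$. An integration by parts, whose boundary terms vanish, gives

$$A_-'=\frac1{\Gamma(2\gamma)}\int_0^\infty e^{-y}y^\gamma\,\partial_y(y+w)^{\gamma-1}\,dy=A_--\gamma C.$$

This proves (7). Finally, $(A_++A_-)'=A_->0$, so $A_++A_-\ge2$. □

For $\tau\in(0,1)$, let

$$\alpha:=\frac{\tau}{1+\tau},\qquad \beta_\gamma(\tau):=\sup_{w\ge0}e^{-\alpha w}A_+(w)\in[1,\infty).$$

This number will be the base of the complexity bound. It is estimated in the next lemma, which is proved in the appendix.

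**Lemma 3**

*(a) If $\gamma=\alpha/3$, then $\beta_\gamma(\tau)\le2e^{-\tau/6}$.*

*(b) If $\tau\ge1/2$ and $\gamma=(1+\tau)/(2-2\tau)$, then $\beta_\gamma(\tau)\le e^{2(1-\tau)}$.*

*Consequently, one of these two choices, denoted $\gamma(\tau)$, gives $\beta_\gamma(\tau)\le\beta(\tau)$.*

*Example 3* The constants in (4) are not optimized. For $\gamma=1$ we have $A_+(w)=1+w$ and $A_-(w)=1$, so $\beta_1(\tau)=e^{\alpha-1}/\alpha$. In particular, $\beta_1(1/2)=3e^{-2/3}<1.55$.

## 4 Theoretical Properties

We first bound the probability that one run reaches the global value. We then remove the tolerance for affine data and apply the result to B-stationarity.

### 4.1 Reaching the Global Value

**Theorem 1** *Let (1) be convex, with $f$ bounded below on $X$. Let $\psi$ be a wing function, $\tau\in(0,1)$ and $M>0$. Let $x^*\in\mathcal Z$ be such that $s_i:=\max\{G_i(x^*),H_i(x^*)\}$ satisfies*

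$$s_i\le M\quad\text{and}\quad\psi(s_i)\ge\tau s_i,\qquad i=1,\dots,q. \tag{8}$$

*Given $\gamma,\rho,\epsilon>0$ and $\beta\ge\beta_\gamma(\tau)$, choose $N$ such that*

$$2^N\ge4\beta^q(1+\rho T)^{\gamma q},\qquad\text{where }\ T:=\frac{8qM}{\epsilon}\ln(4\beta^q). \tag{9}$$

*Then, with probability at least $\beta^{-q}/4$, Algorithm 1 returns a pair $(\sigma,x)$ with $P_\sigma(x)\le f(x^*)+\epsilon$.*

***Proof*** Let $\nu$ be the first $k<N$ such that $(\eta^k)^TF^{\sigma^k}(x^*)\le\epsilon/2$, and let $\nu:=N$ if there is none. For $k<\nu$ we have $\eta^k\ne0$, so the walk is defined up to index $\nu$. If $\nu<N$, then Definition 1 and $x^*\in X$ give

$$P_{\sigma^\nu}(x^\nu)\le f(x^*)+(\eta^\nu)^TF^{\sigma^\nu}(x^*)+\epsilon/2\le f(x^*)+\epsilon.$$

It therefore suffices to prove that $\Pr(\nu<N)\ge\beta^{-q}/4$.

*Step 1: a bounded potential.* Put $\kappa:=1/(4qM)$. With $\sigma^*$ as in Lemma 1, define for $u>0$

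$$\Psi(\sigma,u):=\prod_{i=1}^q e^{-\alpha w_i}A_{\sigma_i\sigma_i^*}(w_i),\qquad w_i:=\kappa(1+\tau)s_iu_i.$$

The $i$th factor uses $A_+$ if $\sigma_i=\sigma_i^*$, and $A_-$ otherwise. By Lemma 2, $0<\Psi\le\beta^q$. The initial signs are independent and uniform, and $\alpha(1+\tau)=\tau$. Hence $A_++A_-\ge2$ gives

$$\mathbb E\,\Psi(\sigma^0,\mathbf 1)\ge\exp\Big(-\kappa\tau\sum_is_i\Big)\ge e^{-1/4}\ge\frac34. \tag{10}$$

We claim that, with $\ell_i$ as in (6),

$$\frac{\partial\Psi}{\partial u_i}(\sigma,u)+\frac\gamma{u_i}\big(\Psi(\sigma^{(i)},u)-\Psi(\sigma,u)\big)=\kappa\,\ell_i(\sigma)\,\Psi(\sigma,u). \tag{11}$$

If $s_i=0$, the $i$th factor equals $1$ for both signs, and both sides vanish. If $s_i>0$, then by (7) the functions $K_\pm(w):=e^{-\alpha w}A_\pm(w)$ satisfy

$$K_+'+\frac\gamma w(K_--K_+)=-\alpha K_+,\qquad K_-'+\frac\gamma w(K_+-K_-)=(1-\alpha)K_-.$$

Multiply the relevant equation by the other factors of $\Psi$ and by $dw_i/du_i=w_i/u_i=\kappa(1+\tau)s_i$. Since $(1+\tau)\alpha=\tau$ and $(1+\tau)(1-\alpha)=1$, this gives (11).

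*Step 2: one move.* Put $\mu:=\kappa\epsilon/2$. Condition on the history up to and including the computation of $\eta^k$, and suppose that $k<\nu$. We omit the index $k$. By (6) and $\eta\ge0$,

$$\kappa\,\eta^T\ell(\sigma)\ge\kappa\,\eta^TF^\sigma(x^*)>\mu. \tag{12}$$

For $r\ge0$, we have

$$S(r):=\Pr(\Delta>r)=\prod_i\Big(\frac{u_i}{u_i+r\eta_i}\Big)^{\gamma}.$$

Set $\lambda_i(r):=\gamma\eta_i/(u_i+r\eta_i)$. Then $S'=-S\sum_i\lambda_i$, and the joint density of $\Delta=r$ and $j=i$ is $\lambda_i(r)S(r)$.

Consider $\chi(r):=e^{-\mu r}S(r)\Psi(\sigma,u+r\eta)$. By (11),

$$\chi'(r)=\big(\kappa\,\eta^T\ell(\sigma)-\mu\big)\chi(r)-e^{-\mu r}S(r)\sum_i\lambda_i(r)\Psi(\sigma^{(i)},u+r\eta).$$

The first term is non-negative by (12). Since $\Psi$ is bounded, $\chi(r)\to0$ as $r\to\infty$. Integration over $\mathbb R_+$ therefore gives

$$\Psi(\sigma,u)=\chi(0)\le\int_0^\infty e^{-\mu r}S(r)\sum_i\lambda_i(r)\Psi(\sigma^{(i)},u+r\eta)\,dr=\mathbb E\big[e^{-\mu\Delta}\Psi(\sigma^{(j)},u+\Delta\eta)\big].$$

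Let $T_k:=\Delta_0+\dots+\Delta_{k-1}$ and $Y_k:=e^{-\mu T_k}\Psi(\sigma^k,u^k)$. We have shown that $Y_{\min\{k,\nu\}}$ is a submartingale. Since $\nu\le N$, (10) yields

$$\mathbb E\,Y_\nu\ge3/4. \tag{13}$$

*Step 3: the number of moves.* Put $V_k:=2^k\prod_i(u_i^k)^{-\gamma}$, so that $V_0=1$. For $k<\nu$ we have $V_{k+1}/V_k=2S(\Delta_k)$. The function $S$ is the continuous survival function of $\Delta_k$, so $S(\Delta_k)$ is conditionally uniform on $(0,1)$. Hence $V_{\min\{k,\nu\}}$ is a martingale and $\mathbb E\,V_\nu=1$.

If $\nu=N$ and $T_N\le T$, then $u_i^N\le1+\rho T$ for all $i$, and so $V_N\ge4\beta^q$ by (9). Markov's inequality gives

$$\Pr(\nu=N,\ T_N\le T)\le\beta^{-q}/4. \tag{14}$$

*Step 4: conclusion.* We always have $Y_\nu\le\beta^q$. If $\nu=N$ and $T_N>T$, then $Y_\nu\le e^{-\mu T}\beta^q=1/4$. Combining these bounds with (13) and (14), we obtain

$$\frac34\le\beta^q\Pr(\nu<N)+\frac14+\frac14,$$

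which is the required estimate. □

Independent repetition gives the main result.

**Theorem 2** *Fix $\tau\in(0,1)$. Let (1) be convex with a global minimizer $x^*$, and let $\psi$ be a wing function. Let $M\ge1$ be such that (8) holds and $f\ge f^*-M$ on $X$. Let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$.*

*Perform $\lceil4\beta(\tau)^q\ln(1/\delta)\rceil$ independent runs of Algorithm 1, with $\gamma=\gamma(\tau)$, $\rho=2M/\epsilon$, and the least $N$ satisfying (9) for $\beta=\beta(\tau)$. Let $(\sigma,x)$ be a returned pair with the least value $P_\sigma(x)$. Then, with probability at least $1-\delta$,*

$$f(x)\le f^*+\epsilon\quad\text{and}\quad F^\sigma(x)\le\epsilon\mathbf 1, \tag{15}$$

*so that $x$ is $\epsilon$-superoptimal for $R_\psi$. The number of sub-problems solved is*

$$O\Big(\beta(\tau)^q\;q\,\log\frac{2qM}{\epsilon}\;\log\frac1\delta\Big),$$

*with a constant depending only on $\tau$.*

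***Proof*** By Theorem 1 and Lemma 3, with probability at least $1-\delta$ some run returns a value at most $f^*+\epsilon$. In that case $f(x)\le P_\sigma(x)\le f^*+\epsilon$. Moreover,

$$\rho\max_iF_i^{\sigma_i}(x)\le f^*+\epsilon-f(x)\le M+\epsilon\le2M,$$

which proves (15). For each $i$, decreasing one entry of $(G_i(x),H_i(x))$ by at most $\epsilon$ gives a point of $R_\psi$. Finally, $\rho T=O(q^2M^2/\epsilon^2)$, so $N=O(q\log(2qM/\epsilon))$. □

For the straight butterfly, the condition $\psi(s_i)\ge\tau s_i$ holds automatically, and the base does not depend on the problem. For the curved butterfly (2), the condition says that $\tau\le t_2\theta(s_i/t_1)/s_i$ whenever $s_i>0$.

### 4.2 The Affine Case and B-Stationarity

For rational affine data, the logarithmic dependence on $M$ and $\epsilon$ lets us use the crudest available bounds.

**Theorem 3** *Fix a rational $\tau\in(0,1)$. There is a randomized algorithm which, given an affine MPCC with rational data of encoding length $L$, runs in time $\beta(\tau)^qL^{O(1)}$ and in polynomial space. It returns either nothing or a point $x\in X$ that satisfies (3) exactly for all $i$. If $f^*$ is finite, then with probability at least $1/2$ it returns such a point with $f(x)\le f^*$.*

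***Proof*** If $X$ is empty, the algorithm returns nothing. Otherwise take $\psi(s)=\tau s$. The parameters below depend only on $L$, $q$ and $\tau$, so the algorithm is defined for every input. To analyze its success, suppose that $f^*$ is finite.

*Removing the tolerance.* Each branch of (1) is a linear program. Hence $f^*$ and some minimizer $x^*$ have polynomial encoding length. We can compute $M=2^{L^{O(1)}}$ such that $|f^*|\le M/2$ and $s_i\le M$ for all $i$. Put $\hat f:=\max\{f,-M/2\}$. This function agrees with $f$ on $\mathcal Z$ and satisfies $\hat f\ge f^*-M$ everywhere.

For each $\sigma$, consider

$$z_\sigma:=\min\{z\ge0:\ x\in X,\ f(x)\le f^*+z,\ F^\sigma(x)\le z\mathbf 1\}.$$

This is the value of a solvable linear program of polynomial encoding length. We can therefore compute $\epsilon=2^{-L^{O(1)}}$ such that, for every $\sigma$, either $z_\sigma=0$ or $z_\sigma>\epsilon$.

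Run Algorithm 1 on $\hat f$ with the parameters of Theorem 2. Then $N=L^{O(1)}$. Each sub-problem is a linear program of polynomial encoding length, and we solve it exactly by a deterministic polynomial method. Let $\sigma$ be the sign vector with the least value over all runs. Finally, minimize $\hat f$ over $\{x\in X:F^\sigma(x)\le0\}$, returning nothing if this set is empty.

If some run succeeds, then (15) holds for $\hat f\ge f$. Thus $z_\sigma\le\epsilon$, and so $z_\sigma=0$. The final linear program then returns a point satisfying (3) with $f(x)\le\hat f(x)\le f^*$.

*Finite precision.* The only non-rational operation in a move is the draw $Z=U^{-1/\gamma}-1$, with $U$ uniform on $(0,1)$. Let $\zeta>0$ be small. If $U\in[\zeta,1-\zeta]$, then $O(\log(1/\zeta))$ bits of $U$ give, in polynomial time, a rational $\tilde Z$ with $|\ln(\tilde Z/Z)|\le\zeta$. This condition on $U$ fails during a run with probability at most $2qN\zeta$, in which case an arbitrary positive value of polynomial length may be used.

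Couple the exact walk with the walk that uses $\tilde Z$. As long as they have chosen the same indices, they use the same multipliers. The updates involve only sums and products of non-negative numbers. By induction, $|\ln(\tilde u_i^k/u_i^k)|\le k\zeta$ for all $i$.

The two walks can therefore separate only if two of the numbers $\ln(u_i^kZ_i/\eta_i^k)$ lie within $2N\zeta$ of each other. The density of $\ln Z$ at $\ln z$ is $\gamma z(1+z)^{-\gamma-1}\le\gamma$. Summing over pairs of indices and over moves, the probability of this event is at most $2\gamma q^2N^2\zeta$.

Choose $\zeta=2^{-L^{O(1)}}$ so that the two error probabilities add up to at most $\beta(\tau)^{-q}/8$. Each rational run then succeeds with probability at least $\beta(\tau)^{-q}/8$, and $O(\beta(\tau)^q)$ runs suffice. Each update of $\tilde u$ is a linear map with coefficients of polynomial encoding length. All numbers thus keep polynomial length during the $N$ moves. □

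The linearized problem of a smooth MPCC is posed on a cone, so a relative tolerance is the natural one there.

**Corollary 1** *Fix a rational $\tau\in(0,1)$, and let $\delta\in(0,1/2]$. Let $\bar x$ be a feasible point of a continuously differentiable, possibly non-convex MPCC. Suppose that its active sets and its gradients are given as rational data of length $L$. In time*

$$\beta(\tau)^{|\mathcal I^{00}|}\,L^{O(1)}\log(1/\delta),$$

*a randomized algorithm either returns $d\in\mathcal L_\tau(\bar x)$ with $\nabla f(\bar x)^Td<0$, or declares $\bar x$ B-stationary. If $\bar x$ is not B-stationary, it makes this declaration with probability at most $\delta$.*

***Proof*** Consider the affine MPCC with zero objective and the constraints $d\in\mathcal L_0(\bar x)$ and $\nabla f(\bar x)^Td\le-1$. It has $|\mathcal I^{00}|$ pairs, and it is a linear program if $\mathcal I^{00}$ is empty. It is feasible exactly when $\bar x$ is not B-stationary. Apply Theorem 3 independently $\lceil\log_2(1/\delta)\rceil$ times, and declare B-stationarity if no point is returned. □

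## 5 Comparison of the Relaxation Methods

We now compare relaxations by the number of convex programs that any method must solve to find a superoptimal point.

### 5.1 The Oracle Model

Consider a feasible convex MPCC with compact $X$. The algorithm knows $X$, $G$ and $H$, and its own computations are free. It learns about $f$ only through an oracle.

In one call, the algorithm submits a closed proper convex function $\omega$ whose domain meets $X$. It receives a point $x\in X$, the value $f(x)$, and a subgradient $\xi\in\partial f(x)$ such that $x$ minimizes $y\mapsto\xi^Ty+\omega(y)$ over $X$. In particular, $x$ minimizes $f+\omega$ over $X$. Such an answer exists by compactness and the sum rule for subdifferentials. The algorithm must work for every choice of valid answers.

One call can evaluate $f$ and a subgradient at a point of $X$, or solve a branch, a node relaxation or a proximal sub-problem. One call also solves (5) with its multipliers. Indeed, after the call we may replace $f$ by its affine minorant $f(x)+\xi^T(\cdot-x)$. This preserves the optimal value of (5) and can only decrease the dual function, so the multipliers can be computed without $f$.

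**Definition 4** The *base* $b(R)$ of a relaxation set $R$ is the infimum of the numbers $b\ge1$ for which there are a randomized algorithm and a polynomial $p$ with the following property. Given $\epsilon\in(0,1]$, $M\ge1$, and a problem as above on which $f$, $G_i$ and $H_i$ take values in $[0,M]$ over $X$, the algorithm makes at most $b^q\,p(n,q,\log(2M/\epsilon))$ calls. With probability at least $1/2$, it returns an $\epsilon$-superoptimal point for $R$.

The relevant feature of $R$ is its *opening*

$$\tau_\infty(R):=\limsup_{(a,b)\in R,\ a+b\to\infty}\frac{\min\{a,b\}}{\max\{a,b\}}.$$

### 5.2 Lower Bounds

Let $\mathcal E$ be the binary entropy function in bits. The next proof adapts the hidden-vertex argument of integer convex optimization; see [2].

**Theorem 4** *Let $R$ be a relaxation set, let $\tau_\infty(R)<\tau<1$, and let $j\ge1$ be an integer. Put $\alpha_j:=\tau^j/(1+\tau^j)$. There is a constant $K$ such that the following holds for every $n\ge1$.*

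*There is a family of convex MPCCs with $X=[0,1]^n$ and $q=jn$, differing only in the objective, with $0\le f\le n+2$ and $G_i,H_i\le K$ on $X$. If a randomized algorithm makes at most $Q$ calls and returns a $1$-superoptimal point for $R$ with probability at least $1/2$ on each member, then*

$$Q+1\ge\frac{2^{(1-\mathcal E(\alpha_j))n}}{2(n+1)^2}.$$

***Proof*** *The constraints.* For $i=1,\dots,n$ and $l=1,\dots,j$, take the pair

$$G_{il}(x):=\lambda\tau^{2l-j-1}x_i,\qquad H_{il}(x):=\lambda(1-x_i),$$

where $\lambda>0$. Then $X=[0,1]^n$ and $\mathcal Z=\{0,1\}^n$. On $X$, the larger entry of each pair lies between $\lambda\tau^j/2$ and $K:=\lambda\tau^{-j}$. Since $\tau>\tau_\infty(R)$, we can fix $\lambda$, independently of $n$, so large that any such pair within distance $1$ of $R$ satisfies $\min<\tau\max$.

Suppose that all pairs at $x\in X$ lie within distance $1$ of $R$. Then the ratio $x_i/(1-x_i)\in[0,\infty]$ avoids each interval $[\tau^{j+2-2l},\tau^{j-2l}]$. These intervals cover $[\tau^j,\tau^{-j}]$. Hence there is $y\in\{0,1\}^n$ with

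$$\|x-y\|_1\le\alpha_jn. \tag{16}$$

*The objectives.* Let $r:=\lfloor\alpha_jn\rfloor+2$. For $y\in\{0,1\}^n$, let $\varphi_y$ be the affine function that equals $r-\|x-y\|_1$ on $X$. For $z\in\{0,1\}^n$, define

$$\bar f:=\max\big(\{0\}\cup\{\varphi_y:y\in\{0,1\}^n\}\big),\qquad f_z:=\max\big(\{0\}\cup\{\varphi_y:\|y-z\|_1\ge r\}\big).$$

The family consists of the objectives $f_z$. We have $f_z(z)=0$ and $0\le f_z\le r$ on $X$, so every member has optimal value $0$.

A given piece $\varphi_y$ is absent from $f_z$ for exactly

$$W:=\sum_{m<r}\binom nm\le(n+1)\sum_{m\le\alpha_jn}\binom nm\le(n+1)\,2^{\mathcal E(\alpha_j)n}$$

values of $z$. If $x$ and $y$ satisfy (16), then $\varphi_y(x)>1$. Thus $x$ can be $1$-superoptimal for $f_z$ only if $\varphi_y$ is absent from $f_z$. Each possible output is therefore correct for at most $W$ members.

*The oracle.* For each $\omega$, fix an answer $(x,\bar f(x),\xi)$ that is valid for $\bar f$. By Carathéodory's theorem, $\xi$ is a convex combination of the gradients of at most $n+1$ pieces of $\bar f$ active at $x$. If all these pieces occur in $f_z$, then $f_z(x)=\bar f(x)$ and $\xi\in\partial f_z(x)$, so the answer is also valid for $f_z$. Each fixed answer is thus valid for all but at most $(n+1)W$ members. Let the oracle of $f_z$ give this answer whenever it is valid.

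Fix the random choices of the algorithm and run it with the answers for $\bar f$, allowing at most $Q$ calls. For all but $Q(n+1)W$ values of $z$, the run on $f_z$ is identical to this run. Its output is correct for at most $W$ of those values. Averaging over $z$ and the random choices gives

$$\frac12\le\frac{(Q(n+1)+1)W}{2^n}\le(Q+1)(n+1)^2\,2^{(\mathcal E(\alpha_j)-1)n}.\qquad\square$$

Together with Theorem 2, this determines which wings allow a base below $2$.

**Theorem 5**

*(a) If $\tau_\infty(R)=0$, then $b(R)=2$.*

*(b) If $\psi$ is a wing function and $\tau:=\lim_{s\to\infty}\psi(s)/s$ lies in $(0,1)$, then*

$$\max\Big\{2^{1-\mathcal E(\tau/(1+\tau))},\ e^{(1-\tau)/10}\Big\}\le b(R_\psi)\le\min\big\{2e^{-\tau/6},\ e^{2(1-\tau)}\big\}<2.$$

***Proof*** The families of Theorem 4 have $\epsilon=1$ and $M=O(n)$. Letting $n\to\infty$, we obtain

$$\log_2b(R)\ge\frac1j\Big(1-\mathcal E\Big(\frac{t^j}{1+t^j}\Big)\Big)\qquad\text{for all }j\ge1\text{ and }t\in(\tau_\infty(R),1). \tag{17}$$

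For (a), take $j=1$ and let $t\downarrow0$. This gives $b(R)\ge2$. Solving every branch gives $b(R)\le2$.

For (b), the ratio $\psi(s)/s$ is non-increasing, so $\psi(s)\ge\tau s$ for all $s$. Theorem 2 gives the upper bound. Along any sequence tending to infinity in the wing $b\le\psi(a)$, we have $a\to\infty$ and $b/a\le\psi(a)/a\to\tau$. Hence $\tau_\infty(R_\psi)=\tau$, and (17) with $j=1$ and $t\downarrow\tau$ gives the first lower bound.

For the second lower bound, take $j=\lceil2/(1-t)\rceil\le3/(1-t)$. Then $t^j\le e^{-2}<1/7$, so $t^j/(1+t^j)<1/8$. Since $(1-\mathcal E(1/8))\ln2>0.3$, (17) gives $\ln b(R_\psi)\ge(1-t)/10$. Let $t\downarrow\tau$. □

Table 1 collects the consequences.

| Constraint on one non-negative pair | Opening | Base |
|---|---|---|
| Exact complementarity | $0$ | $2$ |
| Scholtes, Lin–Fukushima, Steffensen–Ulbrich | $0$ | $2$ |
| Kanzow–Schwartz | $0$ | $2$ |
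| Butterfly (2), with bounded wings | $0$ | $2$ |
| Straight butterfly (3) | $\tau$ | in $[e^{(1-\tau)/10},\beta(\tau)]$ |

Table 1: Bases in the oracle model, for fixed relaxation parameters and problems of unrestricted scale.

The entries equal to $2$ for the classical relaxations come from problems whose pairs are large compared with the relaxation parameter. If the pairs at a minimizer are bounded by a fixed $M_0$ with $\psi(M_0)>0$, Theorem 2 gives a base below $2$ for bounded wings too. That base tends to $2$ as $M_0$ grows. Straight wings keep their gain at every scale.

## 6 Concluding Remarks

For convex MPCCs, relaxation reduces the combinatorial cost of reaching the global value. A fixed relative error in each complementarity pair allows exponentially fewer convex programs than there are branches, without any estimate of the individual sizes of the pairs. In the oracle model, a wing function with asymptotic slope below $1$ gives such a gain at all scales exactly when that slope is positive.

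The exact base remains open. Theorem 5 determines $\ln b(R_\psi)$ up to a constant factor. As $\tau\downarrow0$, however, it only places $2-b(R_\psi)$ between constant multiples of $\tau$ and $\tau\log(1/\tau)$. The lower bounds concern oracle access and say nothing about explicitly given affine data.

The guarantee of the walk is probabilistic, and a deterministic version with a base below $2$ would give certified lower bounds. The method has not been tested numerically. Consecutive sub-problems differ in a single wing, which suggests trying it with warm starts.

# Appendix

## 7 Proof of a Technical Lemma

***Proof of Lemma 3*** (a) Here $\gamma<1$. Let $Y$ have density $e^{-y}y^{\gamma-1}/\Gamma(\gamma)$, so that $\mathbb EY=\gamma$. By Jensen's inequality,

$$A_+(w)=\frac{\Gamma(\gamma)}{\Gamma(2\gamma)}\,\mathbb E(Y+w)^\gamma\le\frac{2\,\Gamma(1+\gamma)}{\Gamma(1+2\gamma)}\,(\gamma+w)^\gamma.$$

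The function $\ln\Gamma$ is convex, and its derivative at $1$ is $-0.577\ldots>-0.58$. Hence $\Gamma(1+\gamma)/\Gamma(1+2\gamma)\le e^{0.58\gamma}$. Moreover, $v^\gamma e^{-\alpha v}\le(\gamma/\alpha)^\gamma e^{-\gamma}$ for all $v>0$. Taking $v=\gamma+w$ and $\gamma=\alpha/3$, we get

$$\beta_\gamma(\tau)\le2\exp\big(\gamma(0.58+\alpha-\ln3-1)\big)\le2e^{-\gamma},$$

because $\alpha<1/2$ and $\ln3>1.08$. Finally, $\gamma=\tau/(3+3\tau)\ge\tau/6$.

(b) Put $c:=(1-\tau)/(1+\tau)\le1/3$. Then $2\gamma=1/c$, $\gamma>1$ and $2\alpha=1-c$. Fix $w>0$, and let $p(z):=(z^2-w^2/4)^{\gamma-1}$ for $z\ge w/2$. With $C$ as in the proof of Lemma 2, the substitution $z=y+w/2$ gives

$$\frac{A_+(w)}{C(w)}=\frac w2+\frac{\int_{w/2}^\infty e^{-z}zp(z)\,dz}{\int_{w/2}^\infty e^{-z}p(z)\,dz}.$$

We have $p(w/2)=0$ and $(zp(z))'\ge(2\gamma-1)p(z)$ for $z>w/2$. An integration by parts shows that the last quotient is at least $2\gamma-1$. Since $A_+'=\gamma C$ and $A_+(0)=1$, it follows that

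$$(\ln A_+)'(w)\le\frac{\gamma}{2\gamma-1+w/2},\qquad A_+(w)\le\Big(1+\frac w{4\gamma-2}\Big)^{2\gamma}.$$

Write $v:=1+w/(4\gamma-2)$. Then $\alpha w=(1-c)^2(v-1)/c$, and so

$$\ln\beta_\gamma(\tau)\le\frac1c\max_{v>0}\big\{\ln v-(1-c)^2(v-1)\big\}=\frac{c^2-2c-2\ln(1-c)}c.$$

Using $-\ln(1-c)-c\le c^2/(2(1-c))$, we obtain

$$\ln\beta_\gamma(\tau)\le c+\frac c{1-c}\le\frac{2c}{1-c}=\frac{1-\tau}\tau\le2(1-\tau).$$

For the last assertion, note that $e^{2(1-\tau)}>2$ when $\tau<1/2$. In that range the minimum in (4) is the bound of (a). □
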